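# Random Fourier Features Identify Causal Effects without Proxies: A Sharp Threshold and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

CausalRFF models outcomes as random Fourier feature functions of a latent Gaussian confounder, and appeals to proxy variables for identification. We ask whether the features alone identify the causal effect. They do, even when the propensity is unknown and restricted only by overlap. For almost every draw of the frequencies, every outcome function with more active features than latent dimensions is determined, up to reflection, by the distribution of one scalar outcome. This threshold is sharp. With $d$ latent dimensions and $B\ge d+2$ active features, the minimax error for an interventional mean is $(\log n)^{-(B-d)/(2B-d)+o(1)}$. The proofs connect the extreme values of the outcome to a diagonal flow on the space of lattices.

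## 1 Introduction

Observational studies face a recurring doubt: *Did the drug help, or was it given to healthier patients? Did the training raise wages, or did more motivated workers enrol?* When the confounder is not recorded, a common remedy is to fit a latent variable model to proxies of it (Louizos et al., 2017).

Vo et al. (2022) bring this approach to federated data. Their method, CausalRFF, expands each structural function in random Fourier features (Rahimi and Recht, 2007), so that the training objective splits across sources. Their identification argument assumes that the joint law of the observed and latent variables can be recovered, and they leave identifiability of the model to future work. But the features also restrict the distributions that the model can produce. Our question is this: can a device introduced for computation identify the causal effect by itself, with no proxy and no model for treatment assignment?

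We answer it with three results.

- The weighted distribution of a scalar function with more than $d$ active features determines that function on $\mathbb R^d$, up to $z\mapsto-z$. The weight is unknown, and there is no exceptional set of coefficients (Theorem 1).
- Causal effects are therefore identified above this threshold. At or below it, identification can fail for every nonconstant outcome function (Theorem 2).
- We find the exact exponent of the minimax rate, which is logarithmic (Theorem 3).

## 2 Related Work

**On latent confounding:** Miao et al. (2018) identify effects from two proxies under completeness conditions. Vollmer et al. (2026) use a single proxy, and their condition for continuous confounders asks that it have at least the confounder's dimension. Rissanen and Marttinen (2021) prove consistency of the method of Louizos et al. in a linear, one-dimensional case and exhibit failures elsewhere.

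**On latent variable models:** Khemakhem et al. (2020) use auxiliary variables and injective decoders. Kivva et al. (2022) treat piecewise affine decoders with at least as many outputs as latent variables, and Wu (2026) removes injectivity for piecewise affine decoders with mixture priors. Chen et al. (2022) recover smoothed polynomial maps of a Gaussian vector from many outputs. With one output, even cubic polynomials can be unidentifiable (Grünbaum, 1975). Assaad (2026) recovers every polynomial, but from moments at several correlated inputs. Theorem 1 uses one output, allows any latent dimension, and needs the output law only up to a bounded density ratio.

**On identification from tails:** Removing selection bias by looking at extremes goes back to Chamberlain (1986) and Heckman (1990). The closest work is that of Ma et al. (2024), extended by Verchand et al. (2026). They estimate a Gaussian mean at rate $(\log n)^{-1/2}$ under bounded selection that may depend on the outcome itself. Here selection acts on a latent vector, and we must recover a bounded, many-to-one function of that vector through noise.

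**On techniques:** We use the link between Diophantine approximation and lattice flows (Dani, 1985), unipotent averaging as in Chaika and Eskin (2015), and field derivations in the spirit of Ax (1971). The polynomial approximation of exponentials follows Sachdeva and Vishnoi (2014). Hermite moment estimates and moment matching follow Wu and Yang (2020).

## 3 The Model

### 3.1 Problem Description

**Setting and notation.** Fix frequencies $\Omega=(\omega_1,\dots,\omega_B)$ in $\mathbb R^d$. Let $\mathcal F$ consist of the functions
$$f(z)=c+\sum_{b=1}^B a_b\cos(\omega_b^\top z+\alpha_b),\qquad a_b\ge0.$$
Those with $c=0$ are exactly the functions $\theta^\top\phi(z)$ of CausalRFF. The *active set* of $f$ is $S(f)=\{b:a_b>0\}$. We work within one source, where $\theta$ is the coefficient vector obtained after applying the transfer factors.

**Causal effects of interest.** Put $\mu_w=E[Y\mid\mathrm{do}(W=w)]$. The average treatment effect (ATE) is $\mu_1-\mu_0$. The conditional effect (CATE) is the same contrast given the proxies $X$.

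### 3.2 The Structural Equations and Assumptions

The confounder $Z\sim\mathsf N(0,I_d)$ is unobserved, and
$$P(W=1\mid Z)=\rho(Z),\qquad Y=f_W(Z)+\epsilon_y,\qquad X=f_x(Z)+\epsilon_x.$$

- **(A1)** The functions $f_0,f_1$ and the coordinates of $f_x$ lie in $\mathcal F$. The vector $X$ may be empty.
- **(A2)** The noises are centered Gaussian, independent of each other and of $(Z,W)$.
- **(A3)** The propensity $\rho$ is measurable, and $\eta\le\rho\le1-\eta$ for some $\eta>0$.

The logistic propensity of CausalRFF satisfies (A3). A known prior mean and variance can be absorbed into the phases and frequencies.

All results below hold for every $\Omega$ outside one Lebesgue null set. They therefore hold almost surely when the frequencies are sampled from a spectral density.

## 4 Identification and Estimation without Proxies

### 4.1 Recovering the Outcome Function

**Theorem 1.** *Let $f,g\in\mathcal F$ with $|S(f)|>d$. Let $\rho,\rho':\mathbb R^d\to[\eta,1]$ be measurable, where $\eta>0$. Suppose that*
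$$E[\rho(Z)h(f(Z))]=E[\rho'(Z)h(g(Z))]\quad\text{for all continuous }h.$$
*Then $g=f$ or $g=f(-\,\cdot)$.*

With more than $d$ features, the cosines generally cannot all peak at once. They come close at sparse locations far from the origin. The Gaussian probability of each such peak reveals its distance from the origin, and a bounded weight is too weak to hide that distance. The proof in Appendix D shows that these heights and distances determine $f$.

### 4.2 Identifying Causal Effects

**Theorem 2.** *Assume (A1)–(A3), with all functions and noise covariances unknown.*

**(i)** *If $|S(f_w)|>d$, the law of $(X,W,Y)$ determines the law of $(X,Y)$ under $\mathrm{do}(W=w)$. If this holds for both arms, the ATE and CATE are identified.*

**(ii)** *Suppose $1\le|S(f_1)|\le d$, $f_0=0$, and there are no proxies. For every propensity, another model has the same law of $(W,Y)$ and a different ATE.*

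The ATE statement also covers binary proxies, since they can be discarded. The proof is in Appendix D.

### 4.3 The Minimax Rate

Fix $A\ge1$, $0<\eta<1/2$, and a set $S$ of $d+k$ indices with $k\ge1$. Put
$$\kappa=\frac{k}{2k+d}.$$
Let $\mathcal F(S,A)$ contain the $f$ with $S(f)=S$, $|c|\le A$, and $1/A\le a_b\le A$ for $b\in S$. Call $f,g\in\mathcal F(S,A)$ *$K$-close* if some measurable $\rho,\rho':\mathbb R^d\to[\eta,1]$ satisfy
$$\big|E[\rho(Z)f(Z)^j]-E[\rho'(Z)g(Z)^j]\big|\le K^{-K},\qquad 0\le j\le K.$$

**Lemma 1 (Stability).** **(i)** *If $f,g$ are $K$-close for every $K$, then $g=f(\pm\,\cdot)$.*

**(ii)** *Let $k\ge2$ and $\beta<\kappa$. For all large $K$, every $K$-close pair satisfies $\min_\pm\|g-f(\pm\,\cdot)\|_\infty\le K^{-\beta}$.*

Let $\mathcal P$ be the models without proxies in which $f_1\in\mathcal F(S,A)$, $f_0\in\mathcal F$, $\eta\le\rho\le1-\eta$, and $\epsilon_y$ has known variance $\sigma^2>0$.

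**Theorem 3.** *For $k\ge2$ and $n$ independent observations,*
$$\inf_{\hat\mu}\sup_{P\in\mathcal P}E_P|\hat\mu-\mu_1|=(\log n)^{-\kappa+o(1)}.$$
*The lower bound also holds for $k=1$. It uses only models with $f_0=0$ and $\|\rho-\tfrac12\|_\infty=o(1)$.*

When all features are active, $\kappa=(B-d)/(2B-d)$. The ATE can be estimated at this rate when both arms lie in $\mathcal F(S,A)$, and this is its minimax rate when $f_0=0$. The exponent *increases* with $B$, toward the value $1/2$ of the Gaussian location problem. Lemma 1 and Theorem 3 are proved in Appendices C and E.

## 5 Conclusion

Random Fourier features act as an identifying assumption once they outnumber the latent dimensions. The identifying information lies in the tails of the prior, and with an unknown propensity it accumulates only logarithmically. Identifiability of such a model is therefore no evidence that its proxies are informative.

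Our constants are not effective. Binary outcomes, and the matching upper bound for $k=1$, remain open.

---

# Appendix

## A The lattice of peaks

Let $S$ be an ordered set of $d+k$ indices, $k\ge1$. Let $\Omega_S$ have rows $\omega_b^\top$, $b\in S$, and write $J\xi=(0,\xi)\in\mathbb R^d\times\mathbb R^k$. After discarding a null set, any $d$ or fewer frequencies are linearly independent, and the column space of each $\Omega_S$ contains no nonzero integer vector. For $S(f)=S$, define
$$\Lambda_S=\{(z,\xi):\Omega_Sz+J\xi\in2\pi\mathbb Z^S\},\qquad G_f=\{(z,\xi):\Omega_Sz+J\xi+\alpha\in2\pi\mathbb Z^S\}.$$

A *grid* of a lattice $L$ is a translate of $L$. Grids $G^+$ and $G^-=G^++v$ are *opposite* if $2v\in L$ and $v\notin L$. Negating $f$ adds $\pi$ to each phase, so $G_f$ and $G_{-f}$ are opposite. Lattices and grids converge when suitable bases and base points do. Over a convergent sequence of lattices, opposite pairs have a subsequence converging to an opposite pair.

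For $R\ge1$ we always write
$$\delta=R^{-d/k},\qquad\lambda=R^2/\delta^2,\qquad T_R(z,\xi)=(z/R,\ \xi/\delta).$$
Then $\det T_R=1$ and $R^2/\delta=R^{1/\kappa}$. Let $\mathcal L_S$ be the space of lattices with the covolume of $\Lambda_S$, with its invariant probability measure.

### A.1 Random frequencies

For $\Xi\in\mathbb R^{k\times d}$, put $U(\Xi)(z,\xi)=(z,\xi-\Xi z)$. We use three known facts about the space of unimodular lattices.

- **(F1)** For almost every $\Xi$, the path $r\mapsto T_{e^r}U(\Xi)\mathbb Z^{d+k}$, $r\ge0$, is equidistributed (Kleinbock et al., 2017, Theorem 1.1).
- **(F2)** For $\chi\in L^1$ and $\varphi\in C_c$, $\int\chi(\Xi)\varphi(T_RU(\Xi)\mathbb Z^{d+k})\,d\Xi\to\int\chi\int\varphi$ as $R\to\infty$ (Kleinbock and Weiss, 2008, Theorem 2.2).
- **(F3)** Every closed noncompact subgroup of $SL_{d+k}(\mathbb R)$ acts ergodically (Moore, 1966).

**Lemma 2.** *The following hold for almost every $\Omega$.*

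**(i)** *For each $L\in\mathcal L_S$ and $\beta>0$, there are scales $R=K^{\beta+o(1)}$ with $T_R\Lambda_S\to L$ as $K\to\infty$.*

**(ii)** *Suppose $|S'|>d$ and the last index of $S$ is not in $S'$. Let $R,R'$ be the scales for $S,S'$ with the same $\lambda$. Every point of $\mathcal L_S\times\mathcal L_{S'}$ is a limit point of $(T_R\Lambda_S,T_{R'}\Lambda_{S'})$ as $\lambda\to\infty$.*

*Proof.* Split $\Omega_S$ into its first $d$ rows $\Omega_1$ and the rest $\Omega_2$, and put $\Xi=\Omega_2\Omega_1^{-1}$. Then
$$\Lambda_S=2\pi\,\mathrm{diag}(\Omega_1^{-1},I_k)\,U(\Xi)\mathbb Z^{d+k}.$$
The block diagonal factor commutes with $T_R$, so it suffices to study $x_\lambda=T_RU(\Xi)\mathbb Z^{d+k}$. By (F1), for each $\varepsilon>0$ and all large $r$, the path visits any given nonempty open set during $[r,(1+\varepsilon)r]$. This gives (i).

For (ii), define $x'_\lambda$ likewise from $S'$. Use $\Xi$, $\Omega_1$ and the frequencies outside $S$ as coordinates for $\Omega$. Take $\chi\in L^1$ in these coordinates, and $\varphi,\psi\in C_c$.

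Let $y$ be a matrix supported on the last row. Shifting $\Xi$ by $y\delta/R$ turns $x_\lambda$ into $U(y)x_\lambda$, fixes $x'_\lambda$, and changes $\chi$ by $o(1)$ in $L^1$. Hence
$$\int\chi\,\varphi(x_\lambda)\psi(x'_\lambda)=\int\chi\,\varphi_r(x_\lambda)\psi(x'_\lambda)+o(1),$$
where $\varphi_r$ is the average of $\varphi(U(y)\,\cdot)$ over such $y$ with $|y|\le r$. By (F2), replacing $\varphi_r$ with $\int\varphi$ costs at most $\|\chi\|_1\|\psi\|_\infty\|\varphi_r-\int\varphi\|_1+o(1)$. The first term tends to zero as $r\to\infty$, by (F3) and the mean ergodic theorem. Applying (F2) to $S'$ shows that the integral tends to $\int\chi\int\varphi\int\psi$.

So no nonempty open set is eventually avoided for a set of $\Omega$ of positive measure. A countable base gives (ii). ∎

### A.2 Generic lattices

Write $L\in\mathcal L_S$ as $c_0\Gamma\mathbb Z^{d+k}$, with $c_0$ fixed and $\det\Gamma=1$. For a countable field $\mathbb F\subset\mathbb R$, call $L$ *$\mathbb F$-generic* if:

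- every polynomial over $\mathbb F(c_0)$ that vanishes at $\Gamma$ is a multiple of $\det-1$;
- the map $(z,\xi)\mapsto\xi$ is injective on $L$ and has dense image.

A pair of $\mathbb Q$-generic lattices is *generic* if its two determinant equations generate all relations between $\Gamma$ and $\Gamma'$ over $\mathbb Q(c_0,c_0')$. Each of these properties has full measure.

**Lemma 3.** *Let $G,G'$ be grids of an $\mathbb F$-generic lattice, with points $v=(z,\xi)$ and $v'=(z',\xi')$.*

**(i)** *A nonzero polynomial over $\mathbb F$ has finitely many zeros in $G$.*

**(ii)** *There is a finite set that contains $v'-v$ or $v'+v$ whenever $|z|=|z'|$ and $|\xi|,|\xi'|\le1$.*

**(iii)** *If $G,G'$ are instead grids of the two lattices of a generic pair, then $|z|=|z'|$ only for bounded $z$.*

*Proof.* Let $N$ be a traceless rational matrix. The rule $\partial\Gamma=N\Gamma$ annihilates $\det-1$. It therefore defines a derivation of $\mathbb F(c_0)(\Gamma)$ that vanishes on $\mathbb F(c_0)$, and in characteristic zero this extends to a derivation of $\mathbb R$. On a grid $L+v_0$,
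$$\partial v=Nv+(\partial v_0-Nv_0)=Nv+O(1).$$

(i) If $P(v)=0$, applying $\partial$ gives $|\nabla P(v)^\top Nv|\le C|\nabla P(v)|$, with $C$ independent of $P$. Traceless matrices send a nonzero vector to every vector. Letting $N$ run through a basis, we get $|\nabla P(v)||v|\le C'|\nabla P(v)|$. Thus $\nabla P(v)=0$ if $|v|>C'$. Repeating the argument, all derivatives of $P$ vanish at such a $v$, so $P=0$.

(ii) Apply $\partial$ to $|z|^2=|z'|^2$ with $N=\mathrm{diag}(N_1,-k^{-1}\mathrm{tr}(N_1)I_k)$, where $N_1$ runs through the matrix units. This gives $\|zz^\top-z'z'^\top\|_F=O(|z|)$. The left side equals $|z-z'||z+z'|/\sqrt2$, and one of the two factors is at least $|z|$. So one of $v'\mp v$ is bounded, and it lies in the discrete set $G'\mp G$.

(iii) Take $N_1=I_d$ and a derivation that also vanishes on $c_0'$ and $\Gamma'$. It gives $|z|^2=O(|z|)$. ∎

### A.3 Records

For a grid $G$ and a positive definite form $Q$, put
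$$h_{G,Q}(t)=\min_{(z,\xi)\in G}\big(|z|^2+tQ(\xi)\big),\qquad t>0.$$
Call the minimizers *$t$-records*. Only finitely many occur for $t$ in a compact subinterval of $(0,\infty)$. The function $h$ is concave, and where it is differentiable all $t$-records satisfy
$$Q(\xi)=h'(t),\qquad|z|^2=h(t)-th'(t).\tag{1}$$

For a generic lattice, density of the $\xi$-projection gives $h(t)=o(t)$, so records have $\xi\to0$ as $t\to\infty$. By injectivity of the projection, at least one grid of an opposite pair has no point with $\xi=0$. The records of that grid have $|z|\to\infty$.

Call $L$ *good* if it is $\mathbb Q$-generic and every lattice in $\mathcal L_S$ is a limit point of $T_RL$ as $R\to\infty$. By (F3), almost every $L$ is good.

**Lemma 4.** *Let $G^\pm$ be opposite grids of a good lattice. Choose a $t$-record $v^\pm(t)$ of each, for $t$ in a dense set $\mathcal N\subset(0,\infty)$. No nonzero real polynomial vanishes at both $v^+(t)$ and $v^-(t)$ for all large $t\in\mathcal N$.*

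*Proof.* Suppose $P$ does. For a suitable real $j$, $R^{-j}P\circ T_R^{-1}$ converges to a nonzero polynomial $P_0$. Choose $L_1$ generic over the field generated by the coefficients of $P_0$. Choose $R\to\infty$ with $T_RL\to L_1$ and $T_RG^\pm\to G_1^\pm$.

Fix $t>0$ and take $t_R\in\mathcal N$ with $t_R/\lambda\to t$. The point $T_Rv^\pm(t_R)$ is a $(t_R/\lambda)$-record of $T_RG^\pm$. These points are bounded, and each limit point is both a $t$-record of $G_1^\pm$ and a zero of $P_0$. As $t\to\infty$, these zeros are unbounded in one of the two grids. This contradicts Lemma 3(i). ∎

## B The shape of a peak

All estimates in this section are uniform over $\mathcal F(S,A)$. Put $M_f=c+\sum_ba_b$. For $(z,\xi)\in G_f$,
$$f(z+y)=M_f-F_a(y,\xi),\qquad F_a(y,\xi)=\sum_{b\in S}a_b\big(1-\cos(\Omega_Sy-J\xi)_b\big).$$
By reducing angles modulo $2\pi$, every point of $\mathbb R^d$ can be written as such a $z+y$ with $\Omega_Sy-J\xi\in[-\pi,\pi]^S$. In that range,
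$$F_a(y,\xi)\asymp|y|^2+|\xi|^2.\tag{2}$$

Near the origin $F_a$ is strongly convex. For small $\xi$, its local minimizer in $y$ is an analytic function $y_a(\xi)=O(|\xi|)$. The minimum is an even analytic function
$$V_a(\xi)=\tfrac12Q_a(\xi)+O(|\xi|^4),$$
with $Q_a$ positive definite. Thus $f$ has a peak of height $M_f-V_a(\xi)$ at $z+y_a(\xi)$. Lemma 2(i) supplies grid points with $\xi\to0$, so $M_f=\sup f$.

Define $H_f(r)=\max_z\big(rf(z)-|z|^2/2\big)$. For any bounded Lipschitz $f$, as $r\to\infty$,
$$\log Ee^{rf(Z)}=H_f(r)+O(\log r).\tag{3}$$
For the lower bound, integrate over a ball of radius $1/r$ about the maximizer. For the upper bound, the ball $|z|\le C\sqrt r$ has polynomial volume, and for large $C$ its complement contributes at most $e^{rf(0)}\le e^{H_f(r)}$.

**Lemma 5.** *Let $R\to\infty$, and let $f$ vary in $\mathcal F(S,A)$ with $T_RG_f\to G$ and $Q_a\to Q$. For fixed $t>0$ there are points $p=(z,\xi)\in G_f$ such that*
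$$H_f(t\lambda)=t\lambda\big(M_f-V_a(\xi)\big)-\tfrac12|z+y_a(\xi)|^2+O(1).\tag{4}$$
*The images $T_Rp$ are bounded, their limit points are $t$-records of $G$, and*
$$H_f(t\lambda)=t\lambda M_f-\tfrac12R^2h_{G,Q}(t)+o(R^2).\tag{5}$$

*Proof.* Evaluating at the peak of any grid point with bounded image shows that the main term of (4) is a lower bound for $H_f(t\lambda)$. In particular, $t\lambda M_f-H_f(t\lambda)=O(R^2)$.

By (2), the maximizer is therefore $z+y$ with $z=O(R)$ and $y,\xi=O(\delta)$. Put $r=|y-y_a(\xi)|$. Moving from the peak to $z+y$ gains at most $CRr$ in the Gaussian term and loses at least $\lambda r^2/C$ by strong convexity. The net gain is $O(R^2/\lambda)=O(1)$, which proves (4). Dividing by $R^2$ gives the other claims. ∎

Let $\mathcal J(a)$ list the Taylor coefficients of $V_a$ at $0$ up to degree $4B$. We measure it in the maximum norm.

**Lemma 6.** *The map $\mathcal J$ is injective. If $k\ge2$, then $|a-a'|\le C|\mathcal J(a)-\mathcal J(a')|$ on $[1/A,A]^S$.*

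*Proof.* Let $x\in\ker\Omega_S^\top$. For small $t$, the local Legendre transform of $V_a$ at $-tJ^\top x$ is
$$\max_{y,\xi\text{ near }0}\big[tx^\top(\Omega_Sy-J\xi)-F_a(y,\xi)\big]=\sum_ba_b\psi(tx_b/a_b),$$
where $\psi(0)=0$ and $\psi'=\arcsin$. Every Taylor coefficient of $\psi$ of positive even degree is nonzero. So, with $r_b=|x_b|/a_b$, the sums
$$p_j(a)=\sum_b|x_b|\,r_b^{2j-1},\qquad1\le j\le2B,$$
are smooth functions of $\mathcal J(a)$.

The kernel lies in no rational hyperplane, so we can choose $x$ with rationally independent coordinates. By a Vandermonde argument, the $p_j$ determine the measure that puts mass $|x_b|$ at $r_b$. The mass of each atom determines which indices contribute to it. Hence $a$ is determined.

If $k\ge2$, no nonzero vector in the column space of $\Omega_S$ is supported on two coordinates. The coordinates $x_b$ are then pairwise nonproportional forms on the kernel, so for given $a$ we can make the $r_b$ distinct and positive. The matrix $\partial p_j/\partial a_b=(1-2j)r_b^{2j}$ has full column rank. Thus $\mathcal J$ is an injective immersion, and it is bi-Lipschitz on compact sets. ∎

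## C Proof of Lemma 1

Fix $\beta\in(3\kappa/4,\kappa)$. Take any sequence of $K$-close pairs $f,g$ with $K\to\infty$, and use primes for the parameters of $g$. We show that along a subsequence, for some $s\in\{\pm1\}$,
$$\begin{gathered}\mathrm{dist}(\alpha'-s\alpha,2\pi\mathbb Z^S)\le K^{-\beta+o(1)},\qquad\min_\pm|M_{\pm f}-M_{\pm g}|\le K^{-1/2},\\|\mathcal J(a)-\mathcal J(a')|\le K^{-1/2}.\end{gathered}\tag{6}$$
Since $\beta$ can be arbitrarily close to $\kappa<1/2$, Lemma 6 then gives both parts of Lemma 1. We pass to subsequences freely.

Fix a good lattice $L$, and choose $R=K^{\beta+o(1)}$ with $T_R\Lambda_S\to L$. Then
$$R^2/\delta=K^{\beta/\kappa+o(1)},\qquad3/4<\beta/\kappa<1.\tag{7}$$
We may assume $Q_a\to Q$, $Q_{a'}\to Q'$, $T_RG_{\pm f}\to G^\pm$ and $T_RG_{\pm g}\to G'^\pm$.

**(I) Comparing exponential moments**

Let $N$ be the difference of two independent Poisson variables of mean $r/2$. Its characteristic function gives $e^{r(x-1)}=E\cos(N\arccos x)$ on $[-1,1]$. Dropping the terms with $|N|>K$ leaves a polynomial of degree at most $K$, bounded by one. By Chernoff's bound, its error is at most
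$$2\exp\big(-\min\{K/2,\ K^2/(4r)\}\big).\tag{8}$$

A polynomial of degree at most $K$ that is bounded by one on an interval of length at least one, inside a fixed bounded set, has coefficients of total size at most $C^K$. Its weighted expectations under $f$ and $g$ differ by at most $C^KK^{-K}\le e^{-K}$.

Put $\ell=(B+1)A$, which bounds $|f|$ and $|g|$, and put $M=\max(M_f,M_g)$. For fixed $t>0$, approximate $e^{t\lambda(y-M)}$ on $[M-2\ell,M]$. By (7), both $K$ and $K^2/\lambda$ are of larger order than $R^2$. By (3) and (5), one of the two weighted expectations is at least $e^{-O(R^2)}$. Their ratio therefore tends to one. The same holds for $-f$ and $-g$. The weights are bounded above and below, so (3) gives
$$H_{\pm f}(t\lambda)=H_{\pm g}(t\lambda)+O(\log K).\tag{9}$$

By (5), $h_{G^\pm,Q}(t)-h_{G'^\pm,Q'}(t)$ is a constant multiple of $t$. Both terms are $o(t)$, so $h_{G^\pm,Q}=h_{G'^\pm,Q'}$.

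**(II) Recovering the phases**

Let $\mathcal N$ be a countable dense set on which both functions $h_{G^\pm,Q}$ are differentiable. For each $t\in\mathcal N$ and each side $\pm$, Lemma 5 gives $p\in G_{\pm f}$ and $p'\in G_{\pm g}$. By a diagonal argument, their images converge to records $v,v'$. By (1), these records have $|z|=|z'|$.

Discard each $t$ whose four records do not recur together at another point of $\mathcal N$. Only finitely many points are lost from each compact interval, so $\mathcal N$ remains dense.

For large $t$, Lemma 3(ii) gives $v'=sv+v_0$, with $s=\pm1$ and $v_0$ in a finite set. Call the side, $s$ and $v_0$ together the *type* of the pair. For large $K$,
$$p'=sp+(u,\zeta),$$
where $(u,\zeta)$ is the point of $G_{\pm g}-sG_{\pm f}$ whose image is nearest to $v_0$. This point depends only on $K$ and the type, and $u=O(R)$, $\zeta=O(\delta)$. For each type define
$$\begin{aligned}D_1(z,\xi)&=\lambda\big[M_{\pm f}-M_{\pm g}-V_a(\delta\xi)+V_{a'}(s\delta\xi+\zeta)\big],\\D_2(z,\xi)&=\tfrac12|sRz+u+y_{a'}(s\delta\xi+\zeta)|^2-\tfrac12|Rz+y_a(\delta\xi)|^2.\end{aligned}$$

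By (4) and (9), $tD_1+D_2=O(\log K)$ at $T_Rp$. A second value of $t$ has the same limit records, and hence the same $p,p'$ for large $K$. So $D_1$ and $D_2$ are each $O(\log K)$ at $T_Rp$.

Replace $D_1,D_2$ by their Taylor polynomials in $\xi$, of a fixed degree $j\ge2$ with $\lambda\delta^j\to0$. This changes them by $o(1)$ on bounded sets. We claim that for some type all their coefficients are $O(\log K)$.

Otherwise, for each type, the largest coefficient of the pair is of larger order than $\log K$. Divide by it and pass to the limit. This gives a nonzero polynomial vanishing at all records $v$ of that type. The product over the finitely many types contradicts Lemma 4.

For the type just found, the terms of degree at most two in $D_1$ and the coefficient of $z$ in $D_2$ show that each of
$$\lambda\delta\,\nabla V_{a'}(\zeta),\quad\lambda\big[M_{\pm f}-M_{\pm g}+V_{a'}(\zeta)\big],\quad R^2\big[\nabla^2V_{a'}(\zeta)-\nabla^2V_a(0)\big],\quad R\big[u+y_{a'}(\zeta)\big]$$
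is $O(\log K)$. With (7), these give in turn
$$|\zeta|\le K^{-3/4},\qquad|M_{\pm f}-M_{\pm g}|\le K^{-3/4},\qquad Q=Q',\qquad|u|=O(R^{-1}\log K).$$
Since $\Omega_Su+J\zeta+\alpha'-s\alpha\in2\pi\mathbb Z^S$, the first two bounds in (6) follow. Let $\tilde g$ have the constant and amplitudes of $g$ and the phases of $f$. Then
$$g(sz+u)=\tilde g(z)+O(K^{-3/4})\quad\text{uniformly in }z.\tag{10}$$

**(III) Recovering the amplitudes**

Let $|z_0|\le r\le K^{1/10}$, and consider the test function $\exp(-K^{7/4}(y-f(z_0))^2)$. Using (8) at degree $\lfloor K/2\rfloor$ and composing with a quadratic shows that its two weighted expectations differ by at most $\exp(-K^{1/4}/C)$.

Under $f$ the expectation is at least $K^{-C}e^{-r^2/2}$, from the ball of radius $1/K$ about $z_0$. Suppose $g$ stayed at least $K^{-3/4}$ away from $f(z_0)$ on $|z|\le r+\log K$. Its expectation would then be at most $e^{-K^{1/4}}+P(|Z|>r+\log K)$, which is too small.

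Write $m_f(r)=\max_{|z|\le r}f(z)$. With (10), we obtain for $r\le K^{1/10}-1$
$$m_f(r)\le m_{\tilde g}(r+2\log K)+O(K^{-3/4}).\tag{11}$$
The same holds with the two functions exchanged, and with both negated.

Now choose a new scale $R=K^{\beta_1+o(1)}$ with $T_R\Lambda_S\to L$. Take $0<\beta_1<1/10$ so small that $\delta^{4B}\ge K^{-1/8}$. The functions $f$ and $\tilde g$ have the same grids, and we again denote their limits by $G^\pm$.

Suppose the last bound in (6) fails, and put
$$\Delta^\pm(\xi)=M_{\pm f}-M_{\pm g}-V_a(\delta\xi)+V_{a'}(\delta\xi).$$
On bounded sets, $\Delta^\pm$ is within $O(1/K)$ of a Taylor polynomial of fixed degree whose largest coefficient is at least $K^{-5/8}$. After division by that coefficient, $\Delta^\pm$ converges to a nonzero even polynomial $P^\pm(\xi)$.

Fix $t$ where both $h_{G^\pm,Q}$ are differentiable. Let $\mathcal R$ be the finite set of $t$-records of $G^+$. By (1), they share values $|z|=r$ and $Q(\xi)=q$. By discreteness, for some $\varepsilon>0$ no other point of $G^+$ has both $|z|\le r+4\varepsilon$ and $Q(\xi)\le q+\varepsilon$.

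Let $\mathcal R_K\subset G_f$ be the points whose images converge to $\mathcal R$. For $r+\varepsilon\le x\le r+3\varepsilon$ and large $K$,
$$m_f(xR)=\max_{\mathcal R_K}\big(M_f-V_a(\xi)\big),\qquad m_{\tilde g}(xR)=\max_{\mathcal R_K}\big(M_g-V_{a'}(\xi)\big).$$
Indeed, these peaks lie in the ball. By (2) and $Q=Q'$, any point of the ball that is at least as high comes from a grid point whose image has $|z|\le x+o(1)$ and $Q(\xi)\le q+o(1)$. That grid point belongs to $\mathcal R_K$.

By (11), the two maxima differ by $O(K^{-3/4})=o(K^{-5/8})$. Evaluating at their maximizers gives
$$\min_{\mathcal R}P^+\le0\le\max_{\mathcal R}P^+.$$
For two points of $\mathcal R$ with $t$ large, Lemma 3(ii) puts one of $\xi'\mp\xi$ in a fixed finite set. As $\xi,\xi'\to0$ when $t\to\infty$, eventually $\xi'=\pm\xi$. The even polynomial $P^+$ is then constant on $\mathcal R$, and so vanishes there.

The same argument applies to $P^-$. The product $P^+P^-$ contradicts Lemma 4, which establishes (6). ∎

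## D Proofs of Theorems 1 and 2

### D.1 Proof of Theorem 1

Put $S=S(f)$ and $S'=S(g)$. By Lemma 1(i), it suffices to prove $S=S'$. By (3),
$$H_{\pm f}(r)=H_{\pm g}(r)+O(\log r).$$
Dividing by $r$ shows that $\pm f$ and $\pm g$ have equal suprema.

Along scales where the grids of $f$ converge, the origin lies in at most one of the two limits. So (5) gives, for one sign,
$$\lambda M_{\pm f}-H_{\pm f}(\lambda)\asymp R^2.\tag{12}$$
If $|S'|\le d$, the active frequencies of $g$ are linearly independent, so $\pm g$ attain the values $M_{\pm g}$. Then $\lambda M_{\pm g}-H_{\pm g}(\lambda)=O(1)$, contradicting (12).

Thus $|S'|>d$. Suppose $S\ne S'$, and assume by symmetry that $|S|\ge|S'|$. Order $S$ with its last index outside $S'$. By Lemma 2(ii), choose $\lambda\to\infty$ so that the two lattices converge to a generic pair and all four grids converge.

If $|S|>|S'|$, then $R'=o(R)$, because $R=\lambda^{k/(2k+2d)}$. Now (5) for $g$ contradicts (12).

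If $|S|=|S'|$, then (5) gives $h_{G^\pm,Q}=h_{G'^\pm,Q'}$. By (1), the records have $|z|=|z'|$ at points of differentiability. On one side they are unbounded, contradicting Lemma 3(iii). ∎

### D.2 Proof of Theorem 2

**(i)** On the event $W=w$, the law of $(X,Y)$ is a compactly supported measure convolved with a Gaussian of covariance $\Sigma$. Its log moment generating function at $tx$ is $t^2x^\top\Sigma x/2+O(t)$. This determines $\Sigma$, and then the weighted law of $(f_x(Z),f_w(Z))$.

Let $(g_x,g_w)$ come from a model with the same observed law. For $x$ in a small ball, $f_w+x^\top f_x$ has more than $d$ active features. Theorem 1 gives
$$g_w+x^\top g_x=(f_w+x^\top f_x)(\pm\,\cdot).$$
For each sign, the solutions $x$ form an affine subspace or the empty set. These two sets cover a ball, so one is the whole space. Hence $(g_x,g_w)=(f_x,f_w)(\pm\,\cdot)$ with a single sign. Since $Z$ is symmetric, the interventional laws agree.

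**(ii)** Put $S=S(f_1)$ and $g_1=f_1(\cdot+u)$. Here $\Omega_S$ is surjective. So $\Omega_S(Z+u)+\alpha$, taken modulo $2\pi$, has a continuous positive density $q_u$ on the torus, and $q_u\to q_0$ uniformly as $u\to0$.

Let $\bar\rho$ be the conditional mean of $\rho(Z)$ given $\Omega_SZ+\alpha$ modulo $2\pi$, and set
$$\rho'(z)=(\bar\rho\,q_0/q_u)\big(\Omega_S(z+u)+\alpha\big).$$
For small $u$ this satisfies (A3). On $W=1$, the angles have density $\bar\rho q_0$ in both models. The treated arms therefore agree, and so do the control arms, because $f_0=0$. However,
$$Eg_1(Z)=c+\sum_ba_be^{-|\omega_b|^2/2}\cos(\omega_b^\top u+\alpha_b)\tag{13}$$
is not constant near $u=0$. ∎

## E Proof of Theorem 3

**(I) The upper bound**

Take $K=\lfloor\log n/(8\log\log n)\rfloor$. With $\mathrm{He}_j$ the monic Hermite polynomials, put
$$\hat m_j=\frac1n\sum_{i=1}^nW_i\,\sigma^j\mathrm{He}_j(Y_i/\sigma),\qquad0\le j\le K.$$
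We have $\sigma^j\mathrm{He}_j(y/\sigma)=E(y+\mathrm i\sigma N)^j$ for a standard normal $N$. So $\hat m_j$ is unbiased for $E[\rho(Z)f_1(Z)^j]$, with variance at most $(CK)^K/n$. Since $K^K\le n^{1/8}$, Chebyshev's inequality puts all the errors below $K^{-K}/2$ with probability at least $1-n^{-1/2}$, for large $n$.

Call $g\in\mathcal F(S,A)$ *feasible* if some weight with values in $[\eta,1]$ puts all its moments strictly within $K^{-K}/2$ of the $\hat m_j$. Let $\hat\mu$ be the supremum of $Eg(Z)$ over feasible $g$, or zero if there is none.

On the event above, $f_1$ is feasible and every feasible $g$ is $K$-close to it. Lemma 1(ii) bounds the risk by $K^{-\beta}+O(n^{-1/2})$ for every $\beta<\kappa$.

**(II) The lower bound**

Let $f$ have $c=0$, unit amplitudes on $S$, one phase $\pi/2$, and all other phases zero. Fix $\beta>\kappa$ and put $K=\lceil\log n\rceil$. Choose $R=K^{\beta+o(1)}$ with $T_R\Lambda_S$ convergent. Then $K\delta=o(R^2)$.

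Both $T_RG_f$ and $T_RG_{-f}$ have bounded points. So for a constant $C_0$, the values of $f$ on $|z|\le C_0R$ cover $I=[\inf f,\sup f]$, apart from end intervals of length $O(\delta^2)$.

Let $P$ be a polynomial of degree at most $K$. Chebyshev's extremal inequality gives a point of that ball where $|P(f)|\ge e^{-CK\delta}\sup_I|P|$. By Markov's polynomial inequality, $P\circ f$ has Lipschitz constant at most $CK^2\sup_I|P|$. Writing $\gamma$ for the standard Gaussian density and $D=\{|z|\le2C_0R\}$, we get
$$\int_D|P(f)|\,\gamma\ge\exp\big(-\tfrac12C_0^2R^2-o(R^2)\big)\sup_I|P|.\tag{14}$$

Take $u$ of length $1/(R\log R)$, parallel to the frequency with phase $\pi/2$, and put $\gamma_u=\gamma(\cdot-u)$. Both densities give $D^c$ mass at most $\exp(-2C_0^2R^2+o(R^2))$. By (14), the functional
$$P(f)\longmapsto\tfrac12\int_{D^c}P(f)(\gamma-\gamma_u)$$
has norm $o(1)$ on its subspace of $L^1(D,\gamma)$. The Hahn–Banach theorem represents it as $\int_DP(f)h\gamma$, with $\|h\|_\infty=o(1)$.

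Define $\rho'(z-u)=(\tfrac12+h(z))\gamma(z)/\gamma_u(z)$ for $z\in D$, and $\rho'(z-u)=\tfrac12$ otherwise. Since $R|u|\to0$, we have $\rho'\to\tfrac12$ uniformly. With $g=f(\cdot+u)$,
$$E[\rho'(Z)P(g(Z))]=\int_D(\tfrac12+h)P(f)\gamma+\tfrac12\int_{D^c}P(f)\gamma_u=\tfrac12EP(f(Z)).$$

Consider the two models $(f_1,\rho)=(f,\tfrac12)$ and $(g,\rho')$, both with $f_0=0$. Their treated arms have equal weighted moments of orders $0,\dots,K$, so their control arms coincide. Expanding the Gaussian kernel in Hermite polynomials bounds the $L^1$ distance between their laws of $(W,Y)$ by
$$2\sum_{j>K}\frac{(\ell/\sigma)^j}{\sqrt{j!}}=o(1/n).$$
The laws of $n$ observations therefore have total variation distance $o(1)$.

By (13), the two values of $\mu_1$ differ by order $|u|=(\log n)^{-\beta+o(1)}$. Le Cam's two-point bound gives a risk of at least this order. Letting $\beta$ decrease to $\kappa$ proves the theorem. ∎
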